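# Discovery of Context-Specific Causal Models: Polynomially Many Tests under Faithfulness and Fixed-Parameter Learning under Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a CStree, up to statistical equivalence, when all variables are observed and the causal ordering is unknown. Given an independence oracle for a faithful distribution, we recover any CStree in time polynomial in its number of free parameters. No sparsity is assumed, and the model may have no ordinary conditional independence relations at all.

We then replace the oracle and faithfulness by random samples and a random perturbation of the parameters. Suppose that there are $p$ variables, that stage-defining contexts have size at most $k$, that each free parameter is perturbed uniformly by at most $\sigma$, and that all conditional probabilities stay above $\alpha$. We recover an equivalent CStree with probability $1-\delta$, using time and samples polynomial in $p$, $1/\sigma$, $1/\delta$ and $\alpha^{-k\log k}$. Exponential dependence on $k$ is unavoidable, and the factor $\log k$ disappears when the ordering is known.

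## 1. Introduction

This paper gives two algorithms for finding the context-specific causal structure of a discrete distribution. One uses independence tests and the other uses a finite sample.

### 1.1. Discovery from independence tests

The direct causes of a variable may depend on the values of other variables [Boutilier et al., 1996]. The CStrees of Duarte and Solus [2021] model this by ordering the variables and partitioning the possible pasts of each one into subcubes, called stages. Each stage carries one conditional distribution. A CStree with $O(p^2)$ parameters can describe distributions whose only DAG representations are complete graphs (Example 3.1).

This economy has been hard to exploit in learning. The search of Duarte and Solus runs through all $p!$ orderings, and they propose faster methods, including a context-specific version of the PC algorithm [Spirtes et al., 2000], as future work. The PC-type algorithm of Hyttinen et al. [2018] for labeled DAGs enumerates the outcomes of its conditioning sets. Rios et al. [2024] reach hundreds of variables by bounding the size of the contexts and sampling orderings with a Markov chain.

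We show in Theorem 3.5 that, under faithfulness, a CStree with $D$ free parameters and at most $d$ states per variable can be recovered with $O(dp^4D^2)$ tests in polynomial time. The algorithm removes one variable at a time, as Mokhtarian et al. [2021] do for DAGs. Their test for removability is exponential in the in-degree, and Franquesa Monés et al. [2026] show that for DAGs exponential dependence on the size of undirected cliques is necessary. A small CStree can have contexts of size $p-1$, so we cannot enumerate subsets of a context. Theorem 3.3 shows that it suffices to examine the *pairwise intersections* of the stage-defining contexts.

### 1.2. Discovery from smoothed data

An independence oracle hides two difficulties. Its tests may condition on very rare events, and nearly unfaithful distributions are common [Uhler et al., 2013]. Also, CStrees with contexts of size $k$ include noisy parities on $k$ of the $p$ variables. For these, known algorithms take time $p^{\Omega(k)}$, and statistical query algorithms must do so [Blum et al., 1994].

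We therefore use smoothed analysis [Spielman and Teng, 2004]. The tree and its parameters are arbitrary, subject to a lower bound $\alpha$ on conditional probabilities, and the parameters of each stage are then slightly perturbed. Theorem 4.1 recovers the model exactly from observational samples, with an exponent of $p$ that does not depend on $k$. For fixed $\alpha$, and inverse polynomial perturbation size and failure probability, the running time is polynomial when $k=O(\log p/\log\log p)$. It is $p^{O(\log\log p)}$ when $k=O(\log p)$.

The closest earlier results concern a single response variable. Kalai and Teng [2008] learn decision trees under perturbed product distributions by growing large Fourier coefficients from smaller ones, and our search follows this idea. Chandrasekaran and Klivans [2025] learn juntas under Markov random fields of logarithmic degree with perturbed external fields. In another direction, Gaitonde et al. [2024] avoid the parity barrier for Markov random fields by observing their dynamics. Our samples are independent, degrees are unrestricted, and neither the response variable nor the dependence among its predictors is known.

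Section 2 fixes notation, and Sections 3 and 4 present the two algorithms. All proofs are in Appendix A.

## 2. Preliminaries

Let $V=[p]$, and let $X_i$ have state space $[d_i]$ with $2\le d_i\le d$. All distributions are positive.

### 2.1. Contexts and CStrees

A *literal* $(u,a)$ stands for the event $X_u=a$. A *context* $\rho$ is a set of literals on distinct variables, and $\operatorname{dom}\rho$ is the set of variables that it mentions. We write $x\models\rho$ if the outcome $x$ satisfies $\rho$, and $f(\rho)$ for the probability of this event. Deleting the literal on $u$ gives $\rho-u$, and adding a literal gives $\rho+(u,a)$. Two contexts are *compatible* if their union is a context. A *staging* is a set of contexts such that every outcome satisfies exactly one.

**Definition 2.1.** A *CStree* $\mathcal T$ consists of an ordering of $V$ and, for each $j\in V$, a staging $\mathcal S_j$ that mentions only predecessors of $j$. A *stage* is a pair $(j,\gamma)$ with $\gamma\in\mathcal S_j$, and its *family* is $\{j\}\cup\operatorname{dom}\gamma$. The model $\mathcal M(\mathcal T)$ consists of the distributions

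$$f_\theta(x)=\prod_{(j,\gamma)\,:\;x\models\gamma}\theta_{j,\gamma}(x_j),\tag{1}$$

where each $\theta_{j,\gamma}$ is a positive distribution on $[d_j]$. Two CStrees are *equivalent* if their models are equal.

This is the class defined by Duarte and Solus [2021], written as a list of stage-defining contexts. We use the numbers $\theta_{j,\gamma}(a)$ with $a<d_j$ as coordinates, so $\theta\in\mathbb R^D$ with $D=\sum_j(d_j-1)|\mathcal S_j|$. Let $\gamma_j(x)$ be the context in $\mathcal S_j$ satisfied by $x$. We use three elementary facts.

- **(F1)** If $\rho$ contains $\gamma\in\mathcal S_j$ and mentions only predecessors of $j$, then $X_j$ has law $\theta_{j,\gamma}$ given $\rho$. Hence $X_j$ is independent of any further predecessor given $\rho$, and $f_\theta$ determines $\theta$.
- **(F2)** Whether $\gamma_j(x)$ mentions $u$ does not depend on $x_u$. Indeed, a context that omits $u$ remains satisfied when $x_u$ changes.
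- **(F3)** If $W$ is an initial segment of the ordering, the marginals on $W$ form the model of the truncated tree $\mathcal T|_W$. Replacing $\mathcal T|_W$ by an equivalent CStree leaves $\mathcal M(\mathcal T)$ unchanged.

### 2.2. CSI relations

We only use context-specific independence (CSI) relations of the form $X_u\perp X_v\mid\rho$, with distinct $u,v\notin\operatorname{dom}\rho$. Put

$$\Delta_{ab}=f(\rho)\,f(\rho+(u,a)+(v,b))-f(\rho+(u,a))\,f(\rho+(v,b)).$$

The *discrepancy* of the relation is $\max_{a,b}|\Delta_{ab}|$. It vanishes exactly when $f$ satisfies the relation.

A relation *holds in $\mathcal T$* if every distribution in $\mathcal M(\mathcal T)$ satisfies it. A distribution $f\in\mathcal M(\mathcal T)$ is *faithful* if it satisfies no other relation. Since the $\Delta_{ab}$ are finitely many polynomials in $\theta$, almost every $\theta$ gives a faithful distribution.

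## 3. Discovery from independence tests

In this section we characterize the variables that can come last in a representation of a given model. The algorithm applies this characterization repeatedly.

### 3.1. Exposed relations and closed contexts

Call $X_u\perp X_v\mid\rho$ *exposed* in $\mathcal T$ if there is a stage $(c,\gamma)$ such that $\gamma$ is compatible with $\rho$, its family contains $u$ and $v$, and $c\in\operatorname{dom}\rho\cup\{u,v\}$. An *elementary direction* in parameter space moves probability at unit rate from one value to another within one stage.

**Lemma 3.1.** *For an exposed relation there are values $a,b$ and an elementary direction along which $\Delta_{ab}$ is affine with positive slope. In particular, the relation does not hold in $\mathcal T$. If $\rho$ and all stage-defining contexts have size at most $k$, and $f(\omega)\ge\alpha^{|\omega|}$ for all contexts $\omega$, then the slope at $f$ is at least $\alpha^{3k+4}$.*

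**Example 3.1.** Take binary variables and $m=\lceil\log_2p\rceil$. For $j\le m$, let $\mathcal S_j$ consist of all outcomes of the predecessors of $j$. Give each $u>m$ its own outcome of $X_{[m]}$ as an address. For $j>m$, start with all outcomes of $X_{[m]}$, and split the address of each $u$ with $m<u<j$ according to $X_u$.

The contexts have size at most $m+1$, and $D\le4p^2$. For all $u<j$, some context in $\mathcal S_j$ mentions $u$. Every conditioning set has an outcome compatible with that context. By Lemma 3.1, no ordinary conditional independence relation holds in this tree.

**Definition 3.1.** A context $\rho$ omitting $j$ is *closed for $j$* if every stage whose context is compatible with $\rho$, and whose family contains $j$, has its family inside $\operatorname{dom}\rho\cup\{j\}$. It is *tight for $j$* if, in addition, none of the relations $X_j\perp X_u\mid\rho-u$ with $u\in\operatorname{dom}\rho$ holds in $\mathcal T$.

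**Lemma 3.2.** *If $\rho$ is closed for $j$, then $X_j\perp X_u\mid\rho$ holds in $\mathcal T$ for all $u\notin\operatorname{dom}\rho\cup\{j\}$. If it is not closed, then one of these relations is exposed.*

Thus closedness and tightness depend only on the model, and both can be tested.

### 3.2. Terminal variables

Suppose that $j$ immediately precedes $c$. Suppose also that, for some $\Gamma\subseteq\mathcal S_j$, the contexts in $\mathcal S_c$ that mention $j$ are exactly $\gamma+(j,a)$ with $\gamma\in\Gamma$ and $a\in[d_j]$. A *swap* exchanges $j$ and $c$ in the ordering. For each $\gamma\in\Gamma$, it replaces the contexts $\gamma+(j,a)$ in $\mathcal S_c$ by $\gamma$, and replaces $\gamma$ in $\mathcal S_j$ by the contexts $\gamma+(c,b)$, $b\in[d_c]$.

Given $\gamma\in\Gamma$, both trees assign an arbitrary positive joint law to $(X_j,X_c)$. Elsewhere they use the same stages. Hence a swap preserves the model. It also preserves $D$ and the largest context size. This operation is a CStree form of covered edge reversal [Chickering, 1995] and is related to the staged tree operators of Görgen and Smith [2018].

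Let $\mathcal P$ be a staging that omits $j$. Define $\mathcal D_j(\mathcal P)$ to be the set of relations

$$X_u\perp X_v\mid\omega-u-v,\qquad\text{where }\ \omega=(\gamma\cap\gamma')+(j,a),$$

for all $\gamma,\gamma'\in\mathcal P$ (possibly equal), all $a\in[d_j]$ and all distinct $u,v\in\operatorname{dom}\omega$. Here $\gamma\cap\gamma'$ is the set of common literals. There are at most $dp^2|\mathcal P|^2$ such relations.

**Theorem 3.3.** *For a CStree $\mathcal T$ and a staging $\mathcal P$ omitting $j$, the following are equivalent:*

1. *Some CStree equivalent to $\mathcal T$ has last variable $j$, with staging $\mathcal P$.*
2. *Every context in $\mathcal P$ is closed for $j$, and no relation in $\mathcal D_j(\mathcal P)$ holds in $\mathcal T$.*
3. *Successive swaps move $j$ past all later variables and give it the staging $\mathcal P$.*

*In this case $\mathcal P$ is the set of all contexts that are tight for $j$, and every relation in $\mathcal D_j(\mathcal P)$ is exposed in the tree of (1).*

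We call such a variable *terminal*, and we call $\mathcal P$ its *terminal staging*.

**Corollary 3.4.** *Two CStrees are equivalent if and only if they are connected by swaps. In particular, $D$ and the largest context size are invariants of the model.*

### 3.3. A context-specific elimination algorithm

**Algorithm 1.** Set $W=V$. While $W$ is nonempty, regard every $j\in W$ as a candidate with $\mathcal P_j=\emptyset$. Let the candidates take turns at the following steps until one is accepted.

1. Find an outcome $x$ of $X_W$ that satisfies no context in $\mathcal P_j$.
2. Let $\gamma$ consist of the literals $(u,x_u)$, $u\in W\setminus\{j\}$, for which $X_j\perp X_u\mid x_{W\setminus\{j,u\}}$ fails. If $\gamma$ is compatible with a member of $\mathcal P_j$, drop the candidate. Otherwise add $\gamma$ to $\mathcal P_j$.
3. If $\mathcal P_j$ is now a staging, test condition (2) of Theorem 3.3 on $W$, using Lemma 3.2. Accept $j$ if the condition holds, and drop it otherwise.

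When $j$ is accepted, place it in position $|W|$, set $\mathcal S_j=\mathcal P_j$, and delete $j$ from $W$.

**Theorem 3.5.** *Let $\mathcal T$ be any CStree. Given an oracle for the CSI relations of a distribution faithful to $\mathcal T$, Algorithm 1 returns a CStree equivalent to $\mathcal T$. It makes $O(dp^4D^2)$ queries and runs in time polynomial in $D$. It does not need to know $D$.*

**Remark 3.1.** Deterministic algorithms need $\Omega(D)$ queries in the worst case. Take $m+1$ independent binary variables followed by one more. For each outcome of $X_{[m]}$, choose whether the last staging splits it according to $X_{m+1}$. Terminal stagings are unique, so this gives $2^{2^m}$ distinct models with $D=O(2^m)$. Each query returns one bit.

## 4. Discovery from smoothed data

Step 2 of Algorithm 1 conditions on almost all variables, so it cannot be carried out with a small sample. In this section we replace it by a search that produces a short list containing the terminal staging.

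### 4.1. Smoothed CStrees

**Definition 4.1.** Let $k\ge2$, $0<\alpha\le1/4$ and $0<\sigma<1$. A *$(k,\alpha,\sigma)$-smoothed CStree* is a CStree $\mathcal T$ with contexts of size at most $k$, together with a parameter $\theta$ drawn uniformly from a cube $Q=\bar\theta+[-\sigma,\sigma]^D$. We require all probabilities $\theta_{j,\gamma}(a)$, $a\in[d_j]$, to be at least $\alpha$ throughout $Q$.

The tree and the centre $\bar\theta$ are arbitrary and unknown. The parameter is drawn once, and the data are independent samples from $f_\theta$. The perturbation acts on whole stages, so it preserves all CSI relations of the tree. We count arithmetic operations and Gaussian draws at unit cost. For $0<\delta<1$, put

$$H=\alpha^{-k\log_2k}\,\frac{p}{\sigma\delta}.$$

**Theorem 4.1.** *There is a randomized algorithm that, given $k,\alpha,\sigma,\delta$ and samples from a $(k,\alpha,\sigma)$-smoothed CStree $\mathcal T$, returns a CStree equivalent to $\mathcal T$ with probability at least $1-\delta$. The probability is over $\theta$, the data and the algorithm. The sample size and running time are $H^{O(1)}$, with an absolute constant in the exponent.*

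Write

$$\mu=\alpha^k,\qquad \bar D=\frac{p}{\alpha\mu},\qquad\kappa=\frac{18\bar D^2}{\sigma\mu^3}.$$

Conditioning along the ordering gives $f_\theta(\rho)\ge\alpha^{|\rho|}$ for every context $\rho$. Since $d\le1/\alpha$, it follows that $D\le\bar D$.

A terminal variable need not be last in the tree that was perturbed. The next lemma transfers the perturbation to every equivalent tree.

**Lemma 4.2.** *Let $\mathcal T'$ be equivalent to $\mathcal T$, and let $\theta'$ be the random parameter of $f_\theta$ in $\mathcal T'$. For every $h\in\mathbb R^D$, the laws of $\theta'$ and $\theta'+h$ have total variation distance at most $\kappa\|h\|_1$.*

### 4.2. Weights without an ordering

Many contexts can correlate with a variable merely because they correlate with its causes. Suitable weights limit this effect. Let $\chi_{u,a}(b)$ equal $1$ if $b=a$ and $-1/(d_u-1)$ otherwise. Define

$$\psi_\rho(x)=\prod_{(u,a)\in\rho}\frac{\alpha\,\chi_{u,a}(x_u)}{\theta_{u,\gamma_u(x)}(x_u)}.\tag{2}$$

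**Lemma 4.3.** *For $\theta\in Q$ we have $|\psi_\rho|\le1$, and $\psi_\rho(x)\ge\alpha^{|\rho|}$ whenever $x\models\rho$. For all real coefficients $c_\rho$,*

$$\mathbb E\Big(\sum_\rho c_\rho\psi_\rho(X)\Big)^2\le\sum_\rho c_\rho^2.$$

These inverse probability weights are related to the Fourier bases for Bayesian networks of Heidari and Khardon [2025]. Computing them would require the unknown tree. We use only their existence, and find substitutes by convex optimization, in the spirit of covariate balancing [Zubizarreta, 2015].

Given observations $x^1,\dots,x^n$ and a list $\mathcal K$ of contexts of size at most $k$, consider the problem

$$\text{minimize }\|\Psi\|_{\rm op}\quad\text{over }\Psi\in[-1,1]^{n\times\mathcal K}\ \text{ with }\ \Psi_{i\rho}\ge\mu\text{ whenever }x^i\models\rho.\tag{3}$$

This minimizes a norm over a box. A feasible point within $1/2$ of the optimal value can be computed deterministically in polynomial time [Grötschel et al., 1988]. We call the result *balanced* if $\|\Psi\|_{\rm op}\le2\sqrt n$.

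### 4.3. Searching for stage-defining contexts

We build contexts by repeatedly joining two shorter ones and discarding those whose weighted statistic is small. The surviving list depends on $\theta$. So do the next weights, which could therefore cancel the signal of a true context. We control this dependence by adding Gaussian noise, a device from adaptive data analysis [Dwork et al., 2015; Russo and Zou, 2016].

For a sufficiently large absolute constant $C$, set

$$\varepsilon=\frac{\delta}{21p^2\bar D},\quad\eta=\frac\varepsilon\kappa,\quad L=\lceil\log_2k\rceil,\quad B=6L+2\lceil\log_2(1/\varepsilon)\rceil,$$

$$\Lambda=C\log H,\quad F=\frac{10k\Lambda}{\mu^2},\quad\tau_*=\frac{\eta}{2^BF^L},\quad N=\lceil\tau_*^{-2}\rceil.$$

**Procedure Search$(W,j)$.** Use $L$ independent batches of $n$ observations. A *node* consists of a level $t$, a list $\mathcal L$, a scale $\tau$ and a cost. The root has level $0$, the list of all single literals on $W\setminus\{j\}$, scale $\eta$ and cost $0$. Expand every node of level $t<L$ as follows.

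1. Let $\mathcal K$ consist of the contexts of size at most $k$ that are unions of two members of $\mathcal L$, possibly equal.
2. Solve (3) on batch $t+1$. If the result $\Psi$ is not balanced, the node has no children.
3. Let $Y\in\{0,1\}^n$ record the event $X_j=1$ in this batch. For each integer $r\ge0$ with $\text{cost}+r\le B$, put $\tau'=\tau/(2^rF)$ and draw
$$z=\Psi^{\mathsf T}Y/n+\tau'w,$$
where $w$ is a fresh standard Gaussian vector. Create a child with list $\{\rho:|z_\rho|\ge2\Lambda\tau'\}$, scale $\tau'$ and cost increased by $r$. Discard it if its list has more than $N$ members.

Return the empty context together with all contexts listed at level $L$.

**Proposition 4.4.** *For a suitable $n=H^{O(1)}$, Search runs in time $H^{O(1)}$. Fix a CStree equivalent to $\mathcal T$, an initial segment $W$ of it with last variable $j$, and a stage $(j,\gamma)$ of it. Then Search$(W,j)$ returns $\gamma$ with probability at least $1-7\varepsilon$.*

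The branching over $r$ lets all levels share one budget for unlikely events. Paying a factor $1/\varepsilon$ at each level would give a running time of $p^{O(\log k)}$ in $p$.

### 4.4. Testing the candidates

Some of the $p^{\Theta(k)}$ possible relations may nearly hold by accident. However, an algorithm with a limited sample is unlikely to select an exposed one that does.

**Lemma 4.5.** *Let $\mathcal T'$ be equivalent to $\mathcal T$. Suppose that a relation with a context of size at most $k$ is selected using $n_1$ observations and independent random choices. The probability that it is exposed in $\mathcal T'$ and has discrepancy less than $\lambda$ is at most*

$$2d\bar D(2\kappa+n_1)\,\alpha^{-3k-4}\lambda.$$

**Algorithm 2.** Reserve $Ln$ observations for Search and a second, independent sample for testing. Declare a relation false if its empirical discrepancy on the second sample exceeds $\lambda/2$, and true otherwise. The threshold $\lambda=H^{-O(1)}$ is chosen in Appendix A.9.

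Set $W=V$. For each $j\in W$, let $\mathcal P_j$ consist of the contexts returned by Search$(W,j)$ that the tests declare tight for $j$ on $W$. Accept $j$ if $\mathcal P_j$ is a staging and all relations in $\mathcal D_j(\mathcal P_j)$ are declared false. Place the accepted variable of smallest index in position $|W|$, with staging $\mathcal P_j$. Delete it from $W$ and repeat until $W$ is empty. If no variable is accepted, report failure.

This is the algorithm of Theorem 4.1. When the ordering is given, the weights (2) can be estimated directly, and the bound improves.

**Proposition 4.6.** *Given also the ordering of a $(k,\alpha,\sigma)$-smoothed CStree, its stagings can be recovered with probability at least $1-\delta$, using time and samples polynomial in $p$, $\alpha^{-k}$, $1/\sigma$ and $1/\delta$.*

**Remark 4.1.** Exponential dependence on $k$ is necessary even with a known ordering. Let $\sigma\le\alpha/2$, and take $k$ independent binary variables, each equal to $1$ with probability at most $2\alpha$. Let a further variable read $X_1,\dots,X_{k-1}$ until it meets a value other than $1$. Whether its last context is split according to $X_k$ affects only observations with $X_1=\dots=X_{k-1}=1$. Deciding this takes $\Omega((2\alpha)^{-(k-1)})$ samples.

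**Remark 4.2.** Both algorithms also handle one soft intervention with unknown context-specific targets, the setting of Section 6.2 of Duarte and Solus [2021]. Add a binary first variable recording the regime, and split every targeted stage according to it. Suppose that the enlarged CStree satisfies the hypotheses of Theorem 3.5 or Theorem 4.1, and delete the regime variable only at the end. This is possible by Theorem 3.3(3), since moving another variable to the end leaves the regime variable first. The output describes the same pairs of observational and interventional distributions as the true model.

## 5. Discussion

With an independence oracle and faithfulness, the cost of finding a CStree is polynomial in the cost of writing it down. With samples and smoothed parameters bounded away from zero, the context size leaves the exponent of $p$. For Example 3.1 these results give polynomially many tests and, for fixed $\alpha,\sigma,\delta$, time $p^{O(\log\log p)}$. The conditional probability tables of any DAG for that model have exponential size.

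We have not proved a polynomial bound from samples when the ordering is unknown and $k$ is of order $\log p$. The loss comes from the $\log k$ levels of Search, each of which costs a factor $\alpha^{-O(k)}$ in precision. Whether this is necessary remains open. The exponents are not optimized, and latent variables are not treated.

## Appendix A. Proofs

### A.1. Proof of Lemma 3.1

Let $(c,\gamma)$ expose the relation. By symmetry assume $u\ne c$, so that $\gamma$ mentions $u$. Choose $a,b$ so that $\omega=\rho+(u,a)+(v,b)$ is compatible with $\gamma$. The context $\omega$ gives $c$ some value $c_0$. Take a direction that moves probability in $\theta_{c,\gamma}$ from another value to $c_0$.

Split the event $\rho$ according to the indicators of $X_u=a$ and $X_v=b$, and call the four probabilities $m_{11},m_{10},m_{01},m_{00}$. Then

$$\Delta_{ab}=m_{11}m_{00}-m_{10}m_{01}.$$

By (1), all four are affine along our direction, and only outcomes satisfying $\gamma$ change probability. These outcomes have $X_u=a$, so $m_{00}$ and $m_{01}$ are constant. The entry $m_{10}$ is constant if $v\ne c$ and decreasing if $v=c$. The entry $m_{11}$ increases at rate $f(\omega\cup\gamma)/\theta_{c,\gamma}(c_0)$.

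Hence $\Delta_{ab}$ is affine with slope at least $m_{00}f(\omega\cup\gamma)>0$. Under the additional hypotheses, $m_{00}\ge\alpha^{k+2}$ and $f(\omega\cup\gamma)\ge\alpha^{2k+2}$. ∎

### A.2. Proof of Lemma 3.2

Suppose that $\rho$ is closed, and restrict (1) to outcomes satisfying $\rho$. The stages whose families contain $j$ contribute a function of $x_j$ alone. The other stages contribute a function that does not depend on $x_j$. Thus $X_j$ is independent of all remaining variables given $\rho$.

Otherwise, some compatible stage $(c,\gamma)$ has a family containing $j$ and a variable outside $\operatorname{dom}\rho\cup\{j\}$. If $c$ is such a variable, take $u=c$. If not, let $u$ be any such variable. This stage exposes $X_j\perp X_u\mid\rho$. ∎

### A.3. Proofs of Theorem 3.3 and Corollary 3.4

Swaps preserve the model, so (3) implies (1).

Assume (1), and work in the tree that has $j$ last. Only the stages of $j$ have $j$ in their family, and their contexts are pairwise incompatible. So each $\gamma\in\mathcal P$ is closed. A relation of $\mathcal D_j(\mathcal P)$ arising from $\gamma\cap\gamma'$ is exposed by $(j,\gamma)$. This proves (2), and shows that each $\gamma\in\mathcal P$ is tight.

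Conversely, a closed context $\rho$ is compatible with some $\gamma\in\mathcal P$, and therefore contains it. If $\rho$ mentioned a further variable $u$, then $X_j\perp X_u\mid\rho-u$ would hold by (F1). Hence the tight contexts are exactly the members of $\mathcal P$.

We prove that (2) implies (3) by induction on the number of variables after $j$. Suppose that there are none. Each member of $\mathcal P$ is tight, so $\mathcal P\subseteq\mathcal S_j$ by the previous paragraph. Both are stagings, so they are equal.

Now let $c\ne j$ be the last variable. We first show that

$$\gamma+(c,b)\in\mathcal P\quad\Longrightarrow\quad\gamma+(j,a)\in\mathcal S_c\ \text{ for all }a.\tag{4}$$

The relation $X_j\perp X_c\mid\gamma$ belongs to $\mathcal D_j(\mathcal P)$, so $\gamma$ is not closed, by Lemma 3.2. On the other hand, $\gamma+(c,b)$ is closed. No context of $\mathcal T$ mentions $c$, so these two contexts are compatible with the same stages. Therefore some context in $\mathcal S_c$ mentions $j$ and is compatible with $\gamma$. By closedness of $\gamma+(c,b)$, it is contained in $\gamma+(j,a_0)$ for some $a_0$.

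By (F2), $\gamma_c(x)$ then mentions $j$ for every $x\models\gamma$. Closedness gives $\gamma_c(x)\subseteq\gamma+(j,x_j)$. If $\gamma_c(x)$ omitted some $u\in\operatorname{dom}\gamma$, then (F1) would give $X_c\perp X_u\mid\gamma-u+(j,x_j)$. This relation belongs to $\mathcal D_j(\mathcal P)$, a contradiction. This proves (4).

Next, let $\rho\in\mathcal S_c$ mention $j$, and let $b\in[d_c]$. Choose $x\models\rho$ with $x_c=b$. The member of $\mathcal P$ satisfied by $x$ is closed, so it mentions $c$. Write it as $\gamma+(c,b)$. By (4), $\gamma+(j,x_j)$ is the member of $\mathcal S_c$ satisfied by $x$, so $\gamma=\rho-j$.

Put $\Gamma=\{\rho-j:\rho\in\mathcal S_c\text{ mentions }j\}$. We have shown that:

- the members of $\mathcal S_c$ that mention $j$ are exactly the contexts $\gamma+(j,a)$ with $\gamma\in\Gamma$ and $a\in[d_j]$;
- the members of $\mathcal P$ that mention $c$ are exactly the contexts $\gamma+(c,b)$ with $\gamma\in\Gamma$ and $b\in[d_c]$.

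Replace the latter by the members of $\Gamma$. This gives a staging $\mathcal P'$ whose members are closed in $\mathcal T|_{V\setminus\{c\}}$.

Every intersection of two members of $\mathcal P'$ is an intersection of two members of $\mathcal P$: extend the first by $(c,1)$ if it lies in $\Gamma$, and the second by $(c,2)$ if it lies in $\Gamma$. Hence $\mathcal D_j(\mathcal P')\subseteq\mathcal D_j(\mathcal P)$, and $\mathcal P'$ satisfies (2) in the truncated tree.

By induction, swaps bring $j$ immediately before $c$ with staging $\mathcal P'$. They leave $\mathcal S_c$ unchanged. Since $\Gamma\subseteq\mathcal P'$, we can now swap $j$ and $c$, and this gives $j$ the staging $\mathcal P$.

For the corollary, let $\mathcal T$ and $\mathcal T'$ be equivalent. By the theorem, swaps in $\mathcal T$ make their last variables and last stagings agree. The truncated trees are equivalent by (F3), and induction finishes the proof. ∎

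### A.4. Proof of Theorem 3.5

We maintain the invariant that some tree equivalent to $\mathcal T$ has initial segment $W$, followed by the variables and stagings already recorded. The marginal distribution on $W$ is faithful to its truncation. By Theorem 3.3 and (F3), accepting a variable preserves the invariant.

The truncated tree has a terminal variable $j$. Consider a representation on $W$ with $j$ last. In Step 2, the tested relation is exposed if $\gamma_j(x)$ mentions $u$, and it holds by (F1) otherwise. Thus each turn adds a new member of the terminal staging. Within $D$ rounds, $j$ or another candidate is accepted.

Each candidate therefore lists at most $D$ contexts and makes $O(dp^2D^2)$ queries. There are at most $p$ candidates for each of $p$ deletions.

It remains to implement Step 1. The listed contexts are pairwise incompatible. So the number of covered outcomes extending a partial assignment is a sum of at most $D$ explicit products. We can therefore decide whether an uncovered outcome exists, and find one by fixing coordinates in turn. Since $p\le D$ and each $d_j\le D+1$, the total time is polynomial in $D$. ∎

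### A.5. Proof of Lemma 4.2

Write $\theta'=\Phi(\theta)$ and $\theta=\Xi(\theta')$. By (F1), these maps are smooth and mutually inverse. Each coordinate of either map is a conditional probability $q=P/P_0$. By Corollary 3.4, $P_0$ is the probability of a context of size at most $k$. Hence $P_0\ge\mu$ on $Q$ and on $\Phi(Q)$, respectively.

The probability of an event is affine in each stage distribution and lies in $[0,1]$ on the closed parameter space. Its first and second partial derivatives are therefore bounded by $1$ and $2$ in absolute value. Differentiating $qP_0=P$ bounds those of $q$ by $2/\mu$ and $8/\mu^2$.

Let $U(\theta)$ be the derivative of $\Xi$ at $\Phi(\theta)$ in direction $h$. Then on $Q$,

$$|U_i|\le\frac{2\|h\|_1}{\mu},\qquad|\partial_iU_i|\le\frac{16D\|h\|_1}{\mu^3}.$$

For smooth $\varphi:\mathbb R^D\to[0,1]$, the chain rule gives $(\partial_h\varphi)\circ\Phi=\sum_iU_i\,\partial_i(\varphi\circ\Phi)$. Integrating the $i$th term by parts over an interval of length $2\sigma$ yields

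$$|\mathbb E\,\partial_h\varphi(\theta')|\le\sum_i\Big(\frac{\sup|U_i|}{\sigma}+\sup|\partial_iU_i|\Big)\le\kappa\|h\|_1.$$

Apply this to $\varphi(\cdot+th)$ and integrate over $t\in[0,1]$. We obtain $|\mathbb E\varphi(\theta'+h)-\mathbb E\varphi(\theta')|\le\kappa\|h\|_1$, which proves the lemma. ∎

### A.6. Proof of Lemma 4.3

The pointwise bounds follow from (2). For the inequality, take independent variables $Z_u\in\{0\}\cup[d_u]$ with $\Pr(Z_u=a)=\alpha$ for each $a\in[d_u]$. Generate $X$ along the ordering. If $Z_u\ne0$, set $X_u=Z_u$. Otherwise draw $X_u$ with probabilities proportional to $\theta_{u,\gamma_u(X)}(\cdot)-\alpha$.

Then $X$ has law $f_\theta$. The joint probability of $(x,z)$ is a product over $u$, whose $u$th factor is $\alpha$ if $z_u=x_u$, is $\theta_{u,\gamma_u(x)}(x_u)-\alpha$ if $z_u=0$, and is zero otherwise. So the $Z_u$ are independent given $X$. Setting $\chi_{u,a}(0)=0$, we get

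$$\psi_\rho(X)=\mathbb E[\zeta_\rho\mid X],\qquad\text{where }\ \zeta_\rho=\prod_{(u,a)\in\rho}\chi_{u,a}(Z_u).$$

Each $\chi_{u,a}(Z_u)$ has mean zero, so contexts with different domains give orthogonal variables $\zeta_\rho$. For fixed $u$, the matrix $(\chi_{u,a}(b))_{a,b\in[d_u]}$ is $d_u/(d_u-1)$ times an orthogonal projection. The Gram matrix of the variables $\chi_{u,a}(Z_u)$ therefore has norm at most $4\alpha\le1$.

The Gram matrix of all the $\zeta_\rho$ is block diagonal, and its blocks are tensor products of these matrices. Hence $\mathbb E(\sum c_\rho\zeta_\rho)^2\le\sum c_\rho^2$. Conditional Jensen's inequality completes the proof. ∎

### A.7. Proof of Proposition 4.4

*Parameters.* Since $k\le\log_2H$, we have $L=O(\log\log H)$. Consequently

$$\log N=O(\log H+L\log\Lambda)=O(\log C\cdot\log H),$$

with absolute implied constants. We can therefore fix $C$ so that $\Lambda\ge4$ and

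$$2L(B+1)N^2e^{-\Lambda^2/2}\le\varepsilon.\tag{5}$$

Choose $n=H^{O(1)}$ so that

$$\max\Big\{\frac{LN^4}{n},\ \frac{4L}{n\mu},\ \frac{L(B+1)N}{\tau_*\sqrt n}\Big\}\le\varepsilon.\tag{6}$$

There are at most $\sum_{t\le L}\binom{B+t}{t}\le2^{B+L+1}$ nodes. The root list has at most $pd\le N$ members, so $|\mathcal K|\le N^2$ at every node. This proves the time bound.

*A distinguished path.* We may assume $\gamma\ne\emptyset$. Order its literals and cut them into consecutive blocks of length $2^t$, with the last block possibly shorter. Call these the $t$-blocks. Each $(t+1)$-block is a union of at most two $t$-blocks, and the only $L$-block is $\gamma$.

Start at the root, whose list contains all $0$-blocks. From level $t$, follow the child with the least $r$ whose list contains all $(t+1)$-blocks, and call this value $r_{t+1}$. Stop with an *accident* if

- (a) the matrix $\Psi$ is not balanced,
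- (b) fewer than $n\mu/2$ observations of the batch satisfy $\gamma$, or
- (c) the chosen list has more than $N$ members.

Stop with an *overflow* if no $r$ within the budget works. If neither occurs, Search returns $\gamma$.

*An ideal experiment.* Let $\theta'$ be the parameter in the tree of the statement, and let $e$ be the coordinate vector of $\theta'_{j,\gamma}(1)$. Call $X_{W\setminus\{j\}}$ the covariates. Their law does not depend on this coordinate, and (3) uses only their values. We make two changes to the experiment.

First, replace $\theta'$ by $\theta'+\eta Ge$, where $G$ is an independent standard Gaussian. By Lemma 4.2, the original failure probability is at most $\kappa\eta=\varepsilon$ plus the probability that the new parameter is valid and the path fails. The conditional probability of $X_j=1$ given the covariates is now

$$g(x)=\theta'_{j,\gamma_j(x)}(1)+\eta G\,\mathbf 1[x\models\gamma].$$

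Second, replace $Y$ along the path by $\mathbf g=(g(x^i))_{i\le n}$. For a valid parameter, given the history and the covariates of the current batch,

$$\mathbb E\|\Psi^{\mathsf T}(Y-\mathbf g)/n\|_2^2\le N^2/n.$$

Two Gaussians with covariance $\tau^2I$ whose means differ by $v$ have total variation distance at most $\|v\|_2/\tau$. The path examines at most $B+1$ vectors per level, all at scales at least $\tau_*$. By (6), the second change costs at most $\varepsilon$.

The resulting ideal experiment is defined for every real $G$. It suffices to show that its path fails with probability at most $5\varepsilon$. From now on we condition on $\theta'$.

*Accidents.* The current batch is independent of $\mathcal K$. Its covariates are marginals of independent samples from $f_\theta$ with $\theta\in Q$. Extend them to full samples $x^i$ from $f_\theta$, and put $\Psi^*_{i\rho}=\psi_\rho(x^i)$. By Lemma 4.3, this matrix is feasible for (3), and $\Sigma=\mathbb E[\Psi^{*\mathsf T}\Psi^*/n]$ has norm at most $1$. Its rows are independent and its entries are bounded by $1$, so

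$$\mathbb E\|\Psi^{*\mathsf T}\Psi^*/n-\Sigma\|_{\rm Frob}^2\le N^4/n.$$

Thus the optimum of (3) is at most $\sqrt{2n}$, except with probability $N^4/n$. Since $\sqrt{2n}+1/2\le2\sqrt n$, accident (a) has total probability at most $\varepsilon$.

Since $f_\theta(\gamma)\ge\mu$, Chebyshev's inequality bounds the probability of (b) by $4L/(n\mu)\le\varepsilon$.

For (c), we have $\eta|G|\le1$ except with probability $\eta\le\varepsilon$. By (5), all examined noise coordinates satisfy $|w_\rho|\le\Lambda$ except with probability $\varepsilon$. On these events $\|\Psi^{\mathsf T}\mathbf g/n\|_2\le4$, and every retained coordinate of this vector has absolute value at least $\Lambda\tau'$. The list then has at most $16/(\Lambda\tau_*)^2\le N$ members.

Altogether, accidents have probability at most $4\varepsilon$.

*Overflow.* Continue to draw vectors for $r$ beyond the budget, so that $r_t$ is also defined at the level of an overflow. Set the remaining $r_t$ to zero after any stop. Let $\tau_t$ be the scale reached at level $t$. Let $\mathcal F_t$ be generated by all covariate batches and, at each level $s\le t$, the vectors $z$ drawn for $r=0,\dots,r_s$.

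The covariates are independent of $G$. Each observed vector has the form

$$z=m+Gv+\tau w,\qquad v=\eta\,\Psi^{\mathsf T}\big(\mathbf 1[x^i\models\gamma]\big)_{i\le n}/n,\qquad\|v\|_2\le2\eta.$$

Here $m$, $v$, $\tau$ and the decision to observe the vector are determined by the covariates and the earlier observations. The likelihood of $G$ is therefore a product of Gaussian factors. Given $\mathcal F_t$, the variable $G$ is Gaussian with inverse variance $1+\sum\|v\|_2^2/\tau^2$.

Successive scales decrease by a factor of at least $2$ and end at $\tau_t\le\eta$. So this inverse variance is at most

$$1+\frac{16\eta^2}{3\tau_t^2}\le\frac{9\eta^2}{\tau_t^2}.$$

Suppose that the path is still running and that (a) and (b) do not occur at the next level. This event and the next matrix $\Psi$ are $\mathcal F_t$-measurable. Let $\beta$ be a $(t+1)$-block. Every observation satisfying $\gamma$ satisfies $\beta$, so the coefficient of $G$ in $z_\beta$ is

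$$\frac\eta n\sum_{i:\,x^i\models\gamma}\Psi_{i\beta}\ge\frac{\eta\mu^2}{2}.$$

For each fixed $r$, it follows that $z_\beta$ is Gaussian given $\mathcal F_t$, with standard deviation at least $\mu^2\tau_t/6$. Hence

$$\Pr\Big(|z_\beta|<\frac{2\Lambda\tau_t}{2^rF}\ \Big|\ \mathcal F_t\Big)\le\frac{24\Lambda}{\sqrt{2\pi}\,\mu^22^rF}\le\frac{2^{-r}}k.$$

There are at most $k$ blocks, so $\Pr(r_{t+1}>r\mid\mathcal F_t)\le2^{-r}$. Therefore

$$\mathbb E[2^{r_{t+1}/2}\mid\mathcal F_t]\le\sum_{r\ge0}2^{r/2}\,2^{1-r}<8.$$

Iterating and applying Markov's inequality gives $\Pr(\sum_tr_t>B)\le8^L2^{-B/2}\le\varepsilon$. ∎

### A.8. Proof of Lemma 4.5

Let $Z$ denote the observations and random choices, and let $\theta'$ be the parameter in $\mathcal T'$. For each exposed relation fix a polynomial $\Delta$ and a direction as in Lemma 3.1. There are at most $d\bar D$ elementary directions, and each has $\ell_1$-norm at most $2$. Fix one direction $e$, and put $t=2\lambda\alpha^{-3k-4}$.

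If two valid parameters differ by $te$, their distributions have total variation distance at most $t$. Together with Lemma 4.2, this shows that the laws of $(\theta',Z)$ and $(\theta'+te,Z)$ are within $(2\kappa+n_1)t$.

Let $E$ be the event, determined by $Z$, that the selected relation is exposed and has direction $e$. On $E$, the slope bound shows that $\Delta(\theta')>-\lambda$ implies $\Delta(\theta'+te)\ge\lambda$. Thus

$$\Pr(E,\ \Delta(\theta')>-\lambda)\le\Pr(E,\ \Delta(\theta')\ge\lambda)+(2\kappa+n_1)t.$$

Hence $\Pr(E,\ |\Delta(\theta')|<\lambda)\le(2\kappa+n_1)t$. Summing over directions proves the lemma. ∎

### A.9. Proof of Theorem 4.1

Set $W_p=V$, and obtain $W_{i-1}$ by deleting the terminal variable of smallest index in the marginal model on $W_i$. This sequence depends only on $\mathcal T$. By (F3), for every terminal $j$ on $W_i$ there is a tree $\mathcal T_{i,j}$, equivalent to $\mathcal T$, with initial segment $W_i$ ending in $j$. Let $\mathcal T_i$ be any one of these trees.

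Consider the lists Search$(W_i,j)$ for all $i$ and all $j\in W_i$, whether or not the algorithm reaches them. They depend only on the first $n_1=Ln$ observations and independent random choices. We claim that each of the following events has probability at least $1-\delta/3$.

1. For every $i$ and every terminal $j$ on $W_i$, the list contains the terminal staging.
2. Every listed context that is not closed has a relation, as in Lemma 3.2, of discrepancy at least $\lambda$. For every terminal staging $\mathcal P$ of a variable $j$ on some $W_i$, all relations in $\mathcal D_j(\mathcal P)$ have discrepancy at least $\lambda$.
3. For all relations with contexts of size at most $k$, the empirical discrepancy is within $2\lambda/5$ of the true one.

The first event fails with probability at most $7\varepsilon p^2\bar D=\delta/3$, by Proposition 4.4.

For the second, apply Lemma 4.5 once to each position of each list, selecting a relation exposed in $\mathcal T_i|_{W_i}$ whenever that context is not closed. Apply it also to each relation in $\mathcal D_j(\mathcal P)$, which is exposed in $\mathcal T_{i,j}$. There are $H^{O(1)}$ applications, so some $\lambda=H^{-O(1)}$ suffices. Neither $n_1$ nor the list sizes depend on $\lambda$.

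For the third, it suffices to estimate the probabilities of all contexts of size at most $k+2$ within $\lambda/10$. There are at most $(pd+1)^{k+2}$ of them. By Hoeffding's inequality, a second sample of size $O(\lambda^{-2}(k\log(pd)+\log(2/\delta)))$ is enough. Only the estimates actually used are computed.

Assume all three events, and suppose that the algorithm has reached $W_i$. Closedness is decided correctly for every listed context, and no relation that holds in the model is declared false. So every context declared tight is tight, and every accepted variable is terminal by Theorem 3.3.

Conversely, let $j$ be terminal. All members of its terminal staging are listed and declared tight, and no other context is tight. Thus $\mathcal P_j$ is this staging, and $j$ is accepted.

The algorithm therefore moves to $W_{i-1}$ and records the correct terminal staging. By induction and (F3), its output is equivalent to $\mathcal T$. It makes at most $p^2$ calls to Search and $H^{O(1)}$ tests. ∎

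### A.10. Proof of Proposition 4.6

In this proof, "polynomial" means polynomial in $p/(\mu\sigma\delta)$. For a variable $j$ and a context $\rho$ on its predecessors, put $t_\rho=\mathbb E[\mathbf 1[X_j=1]\psi_\rho(X)]$. Lemma 4.3 and the Cauchy–Schwarz inequality give $\sum_\rho t_\rho^2\le1$.

Order the literals of each $\gamma\in\mathcal S_j$, and let $\beta$ be a nonempty initial part. Then $t_\beta$ is affine in $\theta_{j,\gamma}(1)$, with slope $\mathbb E[\mathbf 1[X\models\gamma]\psi_\beta(X)]\ge\mu^2$. Thus $\Pr(|t_\beta|<\tau)\le\tau/(\sigma\mu^2)$. With $\tau=\delta\sigma\mu^2/(4k\bar D)$, all these coefficients have absolute value at least $\tau$, except with probability $\delta/4$.

Suppose that the stagings of the predecessors of $j$ are known. Estimate their parameters by empirical frequencies, clipped to $[\alpha,1]$. An error of at most $\xi$ in each changes $\psi_\rho$ by at most $k\xi/\alpha$ when $|\rho|\le k$. By Hoeffding's inequality, a polynomial sample estimates all these $t_\rho$, for all $j$, within $\tau/3$, except with probability $\delta/4$.

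Starting from the empty context, add one literal at a time, up to size $k$. Keep an extension if its estimated coefficient has absolute value at least $2\tau/3$. At most $9/\tau^2$ extensions are kept, and together with the empty context they include $\mathcal S_j$.

Finally, use a second sample to select the listed contexts that are tight in the initial segment ending at $j$. As in A.9, apply Lemma 4.5 to the lists computed from the true earlier stagings. An inverse polynomial threshold and a polynomial second sample make all selections correct, except with probability $\delta/2$. By Theorem 3.3 the selected contexts form $\mathcal S_j$. Induction along the ordering completes the proof. ∎
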